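# On the Termination of Completion Procedures for Test Sets: Building Blocks, Long Runs, and Peano Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hemmecke's completion procedure computes the building blocks of the Graver bases of a $k$-stage stochastic integer program. It does not prescribe the order in which pending sums are treated. We show that its termination for every order is provable with $\Sigma_{k+1}$-induction but not with $\Sigma_k$-induction. Termination for all $k$ at once is true but unprovable in Peano arithmetic. For $k=1$ we obtain runs of Ackermannian length from a lattice basis. For $k\ge2$ our long runs start from a redundant generating set for the zero matrix. If the sums are kept in a queue, the number of elements added is bounded by a tower of $k+O(1)$ exponentials in the input size.

## Introduction

Test sets turn an integer program into a search through a finite list of directions. The standard way to compute such a list is completion. One adds two known vectors, reduces the sum, and keeps the remainder if it is non-zero. The process stops because no vector that is kept can be reduced by an earlier one, and every sequence with this property is finite.

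In his thesis [10], Hemmecke lifted this scheme from vectors to the building blocks of stochastic integer programs. The Graver bases of a $k$-stage program grow with the number of scenarios, but their elements are assembled from a set $\mathcal H_\infty$ of blocks that does not. The blocks are stored in labelled trees with $k$ levels. The operations on these trees are recalled in Chapter 1.

**Algorithm 0.0.1** *(Completion Procedure)*

*Input:* a generating set $F$ of the one-scenario kernel, arranged into a set $G_0$ of trees

*Output:* a set $G$ of trees whose labels include $\mathcal H_\infty$

> $G:=G_0$, $\;C:=\{f\oplus g: f,g\in G\}$
>
> while $C\neq\emptyset$ do
>
> > choose $s\in C$ and remove it from $C$
> >
> > $f:=\mathrm{normalForm}(s,G)$
> >
> > if $f$ is non-zero then $G:=G\cup\{f\}$ and $C:=C\cup\{f\oplus g:g\in G\}$
>
> return $G$

In 1996, Pottier [21] gave the case $k=1$, which computes the test sets of Graver [7]. Its termination follows from the Gordan-Dickson Lemma. For $k=2$, termination was derived from Maclagan's theorem on monomial ideals [15] in [10, 11]. For more stages it was left open in [10]. In 2007, Aschenbrenner and Hemmecke [1] settled the multi-stage case by the theory of better-quasi-orders.

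Later it turned out that finiteness of $\mathcal H_\infty$ needs none of these principles. Klein [13] bounded the two-stage blocks explicitly, and Klein and Reuter [14] gave a triply exponential bound for any number of stages. This leads to our question. *Is the termination of the procedure as elementary as the finiteness of the set it computes?*

The principles themselves are known to be strong. Even under a growth restriction, the sequences in the Gordan-Dickson Lemma can have Ackermannian length [5, 17]. Pelupessy [20] showed that a finite form of Maclagan's theorem is not provable with $\Sigma_2$-induction, and Balasubramanian [2] bounded the lengths of such sequences of sets. These results allow each term to be chosen freely. In Algorithm 0.0.1 each term must be the normal form of a sum of two earlier ones. To our knowledge, no comparable lower bound was known for the procedure.

We prove the following.

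- For $k$ stages there are runs whose length reaches the Hardy function $H_{\omega_{k+1}}$, where $\omega_{k+1}$ is a tower of $k+1$ omegas (Corollary 2.1.2). For $k=1$ this is a form of the Ackermann function.
- The length of every run is bounded by a Paris-Harrington number for $(k+1)$-element sets (Theorem 3.1.1).
- Consequently, termination of all $k$-stage runs is provable with $\Sigma_{k+1}$-induction but not with $\Sigma_k$-induction. Termination for all $k$ is unprovable in Peano arithmetic, even with at most ten variables per stage (Theorem 4.0.1).
- If $C$ is a queue, the length of a run is at most a tower of $k+O(1)$ exponentials in the input size (Theorem 3.2.1).

Thus the procedure behaves like the hydra game of Kirby and Paris [12], in which every strategy wins but Peano arithmetic cannot prove it. Our long runs exploit only the choice of $s$: all their normal forms are forced. For $k\geq2$ they use a redundant generating set, which the specification in [10] permits.

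Several ideas are borrowed. Very long computations by vector additions go back to Mayr and Meyer [16]. Hardy computations were simulated in other well-quasi-ordered systems in [3, 8]. Chapter 3 uses the usual unfolding of a bad sequence of sets into a bad array, followed by a colouring of adjacent tuples as in [6].

Chapter 1 fixes the notation. Chapter 2 constructs the long runs, Chapter 3 proves the upper bounds, and Chapter 4 draws the logical consequences. Chapter 5 lists open problems.

## Chapter 1. Trees of Building Blocks

Let $A$ be the integer constraint matrix of a $k$-stage program with one scenario, and let stage $j$ have $n_j\ge1$ variables. Put $d=n_1+\dots+n_k$ and $\Lambda=\ker_{\mathbb Z^d}(A)$. By $\Lambda_j$ we denote the vectors of $\Lambda$ that vanish on the stages before $j$. We write $u\sqsubseteq v$ if $u^{(i)}v^{(i)}\ge0$ and $|u^{(i)}|\le|v^{(i)}|$ for all $i$.

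**Definition 1.0.1** *(Trees and Sums)* A tree of stage $k$ is a vector in $\mathbb Z^{n_k}$. For $j<k$, a tree of stage $j$ is a pair $(u,V)$, where $u\in\mathbb Z^{n_j}$ and $V$ is a finite non-empty set of trees of stage $j+1$. Trees of stage $k$ are added as vectors, and
$$(u,V)\oplus(u',V'):=(u+u',\{X\oplus X':X\in V,\ X'\in V'\}).$$

Without further qualification, a tree has stage 1. We picture it as a rooted tree with labelled nodes, in which equal sibling subtrees are identified. It is *non-zero* if some label is non-zero. The labels along a path from the root to a leaf form a vector in $\mathbb Z^d$, which we also call a path.

**Definition 1.0.2** *(Reduction)* A *matching* from $X$ to $Y$ is a map $\mu$ from the nodes of $X$ to the nodes of $Y$ that preserves the root and the child relation and satisfies
$$\mathrm{label}(\mu(\nu))\sqsubseteq\mathrm{label}(\nu)\quad\text{for all }\nu.$$
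We write $Y\preceq X$ if a matching exists. We say that $Y$ *reduces* $X$ if there is a matching for which some $\mu(\nu)$ has a non-zero label. For such a matching, $X\ominus Y$ is obtained by subtracting the label of $\mu(\nu)$ at every node $\nu$.

The relation $\preceq$ is transitive. The function $\mathrm{normalForm}(s,G)$ reduces $s$ by elements of $G$ as long as possible. It stops, because each reduction lowers the sum of the 1-norms of all labels.

**Remark.** For $k\le3$ these are the operations of [10, Sections 1.3, 3.3, 4.2], and larger $k$ follows the same recursion. We keep one difference per child, as allowed by the remarks after Definitions 3.3.6 and 4.2.6 of [10]. The version that keeps all differences agrees with ours whenever the matching is unique. This will be the case throughout our long runs.

**Definition 1.0.3** *(Inputs and Runs)* An *input* is a pair $(A,F)$, where $F\subseteq\Lambda$ is finite, $F=-F$, and $F\cap\Lambda_j$ generates $\Lambda_j$ for every $j$. The set $G_0$ arises from the paths $F\cup\{0\}$ by merging common initial segments. A *run* is an initial part of an execution of Algorithm 0.0.1. Its *length* is the number of trees added to $G$. Let $L(A,F)$ be the supremum of the lengths of all runs.

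If $L(A,F)$ is finite, only finitely many sums enter $C$, and every execution stops.

## Chapter 2. Long Runs

In this chapter we make the procedure follow a long descending sequence of ordinals. One register holds the current ordinal and prevents reductions by old trees. Meanwhile the next ordinal is written into a second register.

### 2.1 Hardy Functions

For an integer $x\geq 1$ and a non-zero ordinal below $\varepsilon_0$ in Cantor normal form, put
$$(\gamma+1)[x]=\gamma,\qquad(\gamma+\omega^{\beta+1})[x]=\gamma+\omega^\beta x,\qquad(\gamma+\omega^\lambda)[x]=\gamma+\omega^{\lambda[x]},$$
where $\lambda$ is a limit. The Hardy functions are given by
$$H_0(x)=x,\qquad H_{\alpha+1}(x)=H_\alpha(x+1),\qquad H_\lambda(x)=H_{\lambda[x]}(x).$$
Let $\omega_0(\gamma)=\gamma$, $\omega_{j+1}(\gamma)=\omega^{\omega_j(\gamma)}$, and $\omega_k=\omega_k(1)$.

**Theorem 2.1.1** *(Long Runs)* *Let $k,n,x\ge1$ and $0<\alpha<\omega_k(n)$. From these data one can compute, primitive recursively, a $k$-stage input with $L(A,F)\ge H_\alpha(x)$.*

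1. *For $k=1$, the matrix has $6n+9$ columns, and $F$ consists of a lattice basis and its negative.*
2. *For $k\ge2$, the matrix is zero, and $(n_1,\dots,n_k)=(4,8,\dots,8,8+2n)$.*

*In the long run, no call of* normalForm *has more than one possible execution.*

In the second case, $\mathcal H_\infty$ consists only of zero vectors and signed unit vectors.

**Corollary 2.1.2** *For all $k,n\ge1$ there is a $k$-stage input with $O(k+n)$ variables and $L\ge H_{\omega_{k+1}}(n)$. For all $k\ge2$ there is a $k$-stage input with at most ten variables per stage and $L\ge H_{\omega_k}(k)$.*

**Proof.** We have $\omega_{k+1}[n]=\omega_k(n)$. For the first claim take $\alpha=\omega_k(n)[n]$ and $x=n$. For the second take $n=1$, $\alpha=\omega_k[k]$, and $x=k$. □

We identify an ordinal below $\omega_1(n)=\omega^n$ with its coefficient vector in $\mathbb Z_+^n$. If two such vectors satisfy $\le$ componentwise, so do the ordinals. Let $w_1$ be the sum of the coefficients. For
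$$\gamma=\omega^{\beta_0}+\dots+\omega^{\beta_{m-1}}<\omega_{j+1}(n),\qquad\beta_0\ge\dots\ge\beta_{m-1},\tag{2.1}$$
put $w_{j+1}(\gamma)=\max\{m,w_j(\beta_0),\dots,w_j(\beta_{m-1})\}$.

**Lemma 2.1.4** *(Time Budget)* *Put $B=2\,(16k^2(w_k(\alpha)+x+2))^k$. There are ordinals $\alpha=\alpha_0>\dots>\alpha_\ell=0$ with $x+\ell\ge H_\alpha(x)$ and*
$$2\,(w_k(\alpha_r)+2)^k\le2^iB\qquad\text{for }0\le r\le i\le\ell.$$

**Proof.** Put $x_0=x$ and $\alpha_{i+1}=\alpha_i[x_i]$. Let $x_{i+1}=x_i+1$ if $\alpha_i$ is a successor, and $x_{i+1}=x_i$ otherwise. Then $H_{\alpha_i}(x_i)$ is constant, so $H_\alpha(x)=x_\ell\le x+\ell$.

Induction on $j$ gives $w_j(\gamma[y])\le w_j(\gamma)+y$. For $r\le i$ we therefore have
$$w_k(\alpha_r)+2\le w_k(\alpha)+2+i(x+i)\le(w_k(\alpha)+x+2)(i+1)^2.$$
Finally, $2^z\ge1+z/2$ for $z\geq0$ implies $i+1\le4k\cdot2^{i/(2k)}$. Hence $(i+1)^{2k}\le(4k)^{2k}2^i$. □

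Both constructions below are divided into phases and use a *clock* $(c_0,c_1)$. Phase $i$ has $2^iB$ steps. With $\rho=i\bmod2$, each of its steps performs a *$\rho$-tick*: it lowers $c_\rho$ by 1 and raises $c_{1-\rho}$ by 2. The phase starts with $c_\rho=2^iB$ and $c_{1-\rho}=0$, so it ends with the starting values of the next phase. An object belongs to the phase of the step that starts from it. The final object belongs to one additional phase.

### 2.2 One-Stage Case

**Proof of Theorem 2.1.1 for $k=1$.** Consider vectors in $\mathbb Z^{2n+4}$ made up of two registers of length $n$, numbered 0 and 1, a clock, and two flags $(\phi_0,\phi_1)$. For $\rho\in\{0,1\}$, a *move* is a $\rho$-tick combined with one of the following:

- no other change;
- a change of one entry of register $\rho$ by $\pm1$;
- raising $\phi_\rho$ by 1 and lowering $\phi_{1-\rho}$ by 1.

There are $4n+4$ moves. The *start vector* has registers $\alpha_0$ and $0$, clock $(0,2B)$, and flags $(1,0)$. Let $D$ be the matrix whose columns are the start vector and the moves. Take $A=(-D\,|\,E)$, with $E$ the identity matrix, and $F=\{\pm(e_\iota,De_\iota)\}_\iota$.

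Let $z_0\in F$ belong to the start vector. We obtain $z_1,z_2,\dots$ by adding the elements of $F$ that belong to moves, in phases $i=1,\dots,\ell$. In phase $i$, with $\rho=i\bmod 2$, we change register $\rho$ to $\alpha_i$ by unit steps along a shortest route. We then wait, and switch the flags in the last step. Lemma 2.1.4 provides enough steps.

Every $z_t$ is non-negative and non-zero. Each move has entries of both signs. So the only element of $F$ that could reduce $z_t$ is $z_0$.

Suppose that $z_s\le z_t$ with $s<t$, in phases $i\le i'$. Their flags agree, and the flagged register holds $\alpha_{i-1}$ and $\alpha_{i'-1}$, respectively. Hence $\alpha_{i-1}\le\alpha_{i'-1}$, and so $i=i'$. But one clock entry strictly decreases within a phase, a contradiction.

Thus each $z_{t+1}$ is a pending sum that is its own normal form. The run has length at least $\ell B\ge x+\ell$. □

### 2.3 Two- and Multi-Stage Case

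Now let $k\ge2$ and $A=0$. A root label consists of two *guard* entries and the clock. Every other label consists of four *control* entries and two *registers*, numbered 0 and 1. Before stage $k$, a register is a pair $(p,\theta)$. At stage $k$ it is a triple $(p,\theta,\xi)$ with $\xi\in\mathbb Z^n$.

#### 2.3.1 Codes of Ordinals

In this subsection, labels consist of a single register. Let $\mathrm{end}_j(m)$ be the path from stage $j$ to stage $k$ whose first node has $p=m$ and whose other entries all vanish. For $\beta<\omega^n$, let $\mathrm{term}_k(i,\beta)$ be the leaf $(i,1,\beta)$. For $2\le j\le k$ and $\gamma<\omega_{k-j+2}(n)$, written as in (2.1), define
$$\mathrm{code}_j(\gamma)=\{\mathrm{term}_j(i,\beta_i):0\le i<m\}\cup\{\mathrm{end}_j(m)\}.$$
For $j<k$, put $\mathrm{term}_j(i,\beta)=((i,1),\mathrm{code}_{j+1}(\beta))$.

**Lemma 2.3.1** *If every member of $\mathrm{code}_j(\gamma)$ is $\succeq$ some member of $\mathrm{code}_j(\gamma')$, then $\gamma'\le\gamma$.*

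**Proof.** We use downward induction on $j$. Let $\gamma'$ have exponents $\beta'_0\ge\dots\ge\beta'_{m'-1}$. The tree $\mathrm{end}_j(m)$ has $\theta=0$, so it can only be matched to $\mathrm{end}_j(m')$. Hence $m'\le m$.

Let $i<m'$. Then $\mathrm{term}_j(i,\beta_i)$ is matched to a member with $p\le i$, and hence to some $\mathrm{term}_j(i',\beta'_{i'})$ with $i'\le i$. We get $\beta'_{i'}\le\beta_i$, componentwise if $j=k$ and by induction otherwise. Thus $\beta_i'\le\beta'_{i'}\le\beta_i$ for all $i<m'$, and $\gamma'\le\gamma$. □

#### 2.3.2 Instructions

A non-root node will be in one of seven *states*, numbered $0,\dots,6$: seed, cursor, open, closed, $\text{active}_0$, $\text{active}_1$, and dead. Put $\kappa(\sigma)=(2\sigma,12-2\sigma)$. A node in state $\sigma$ has control entries $(\kappa(\sigma),0,0)$ at even times and $(0,0,\kappa(\sigma))$ at odd times. A *configuration* is a tree of this form with non-negative labels and guard $(0,0)$.

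An *instruction* for register $\rho$ assigns to each sequence of states $\sigma_2,\dots,\sigma_j$ and each $b\in\{0,1\}$ a state $\sigma'$ and a vector $\delta$ with entries in $\{-2,\dots,2\}$. To execute it, we replace every non-root node by two copies, working from the root downwards. Copy $b$ receives the state $\sigma'$, and $\delta$ is added to its register $\rho$. Here $\sigma_2,\dots,\sigma_j$ are the old states along the path to the node.

We use the instructions below. Nodes that are not mentioned keep their state and registers. Unless a node is said to split, its two copies are equal and are identified again.

| Instruction | Effect on states and on register $\rho$ |
|---|---|
| $\mathrm{open}_j$ | A cursor of stage $j$ whose non-root ancestors are all open splits into an open node with $\theta$ raised by 1 and a cursor with $p$ raised by 1. |
| $\mathrm{close}_j$ | An open node of stage $j$ becomes closed. |
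| $\mathrm{inc}_i$ | An open leaf has $\xi^{(i)}$ raised by 1. |
| activate | Cursors and closed nodes of stage 2 become $\text{active}_\rho$, with $\theta$ lowered by 2. The seed splits into a seed and a cursor. |
| retire | Nodes in state $\text{active}_\rho$ become dead, with $\theta$ raised by 2. |
| wait | No change. |

Number the triples (instruction, register $\rho$, parity of the time) by $\iota=1,\dots,J$. For each $\iota$ we define two trees. We describe them for even times; for odd times, exchange the two halves of the control entries.

The tree $g_\iota$ has guard $(\iota,J+1-\iota)$, and its clock entries form a $\rho$-tick. Each node before stage $k$ has two children $b=0,1$. Child $b$ has control entries $(b,1-b,12,12)$. All entries of its register $\rho$ equal 2, and its other register is zero.

The tree $r_\iota$ has root $(\iota,J+1-\iota,0,0)$. Each node before stage $k$ has fourteen children, indexed by the pairs $(\sigma,b)$. The node reached by $(\sigma_2,b_2),\dots,(\sigma_j,b_j)$ has control entries
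$$\big(2\sigma_j+b_j,\ 13-2\sigma_j-b_j,\ (12,12)-\kappa(\sigma')\big).$$
Its register $\rho$ equals $(2,\dots,2)-\delta$, and its other register is zero. Here $(\sigma',\delta)$ is the value of the instruction at $\sigma_2,\dots,\sigma_j$ and $b_j$.

**Lemma 2.3.2** *(One Step)* *Let $f$ be a configuration at a time whose parity is that of $\iota$. Let $f'$ arise from $f$ by the instruction and the tick of $\iota$, and suppose that $f'$ has non-negative labels. Then $f\oplus g_\iota$ has non-negative labels, there is exactly one matching from $f\oplus g_\iota$ to $r_\iota$, and*
$$(f\oplus g_\iota)\ominus r_\iota=f'\preceq f\oplus g_\iota.$$

**Proof.** Let the time be even. A node in state $\sigma$ and a node of $g_\iota$ with index $b$ add up to a node with control entries $(2\sigma+b,13-2\sigma-b,12,12)$. The fourteen pairs $(h,13-h)$, $0\le h\le13$, are pairwise incomparable. So a matching must send this node to the child with index $(\sigma,b)$. This determines the matching from the root downwards.

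Subtraction then leaves the control entries $(0,0,\kappa(\sigma'))$ and changes register $\rho$ by $\delta$. At the root it removes the guard and leaves the ticked clock. The result is $f'$.

Both $r_\iota$ and $f'$ have non-negative labels. Hence the sum is non-negative, and the map is indeed a matching. Sending each node of the sum to its image in $f'$ shows that $f'\preceq f\oplus g_\iota$. □

#### 2.3.3 The Run

The first configuration $f_0$ has root $(0,0,B,0)$ and two children, a seed and a cursor. In both registers these children have $\theta=2$ and all other entries zero. Each of them is followed, down to stage $k$, by a path of cursors with zero registers.

To *write* an ordinal (2.1) at stage $j$, do the following for $i=0,\dots,m-1$:

1. Execute $\mathrm{open}_j$.
2. If $j<k$, write $\beta_i$ at stage $j+1$. If $j=k$, raise $\xi$ from $0$ to $\beta_i$ by inc instructions.
3. Execute $\mathrm{close}_j$.

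The open nodes always form a single path below the root, and a newly opened node before stage $k$ inherits an unused path of cursors. Downward induction on $j$ therefore shows that writing $\gamma$ turns one unused cursor into a set of siblings that reads $\mathrm{code}_j(\gamma)$ in register $\rho$. The only deviation is that the values of $\theta$ at stage 2 are too large by 2. Nothing outside this set changes.

Writing $\gamma$ at stage 2 takes at most $(w+2)^k$ instructions, where $w=w_k(\gamma)$. Indeed, the count is at most $w$ on the lowest level, and each further level turns a bound $q$ into $w(q+2)$.

We define configurations $f_0,f_1,\dots$ in phases $i=0,\dots,\ell$. Phase $i$ uses register $\rho=i\bmod2$. It executes retire, writes $\alpha_i$ at stage 2, waits, and executes activate in its last step. Lemma 2.1.4 provides enough steps. All labels stay non-negative, and the construction has the following property.

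> $(*)$ Fix a register $\rho'$ and a configuration of phase $i$. The nodes of stage 2 with $\theta\le1$ in register $\rho'$ are exactly those in state $\text{active}_{\rho'}$. If there are any, their subtrees read $\mathrm{code}_2(\alpha_{i'})$ in that register for a single $i'<i$. If $i\ge1$ and $\rho'\equiv i-1\pmod2$, there are such nodes, and $i'=i-1$.

**Lemma 2.3.3** *If the step from $f_t$ to $f_{t+1}$ has number $\iota$, then $f_s\not\preceq f_t\oplus g_\iota$ for all $s\le t$.*

**Proof.** Let $f_t$ belong to phase $i$, and put $\rho=i\bmod2$. If $f_s$ also belongs to phase $i$, its clock entry $c_\rho$ exceeds that of the sum, and we are done.

Otherwise $f_s$ belongs to a phase at most $i-1$. Suppose there is a matching from the sum to $f_s$. Since $g_\iota$ vanishes on register $1-\rho$, we obtain a matching from $f_t$ to $f_s$ for that register alone. It sends nodes with $\theta\le1$ to nodes with $\theta\le1$.

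By $(*)$, every member of $\mathrm{code}_2(\alpha_{i-1})$ is then $\succeq$ a member of $\mathrm{code}_2(\alpha_{i'})$, for a fixed $i'<i-1$. Lemma 2.3.1 gives $\alpha_{i'}\le\alpha_{i-1}$, a contradiction. □

**Proof of Theorem 2.1.1 for $k\ge2$.** Let $F$ consist of the following vectors and their negatives:

- the paths of $f_0$ and of all $g_\iota$ and $r_\iota$;
- for each stage $j$, the vectors $2e_1-e_2$ and $e_1-e_i$, $2\le i\le n_j$, of $\mathbb Z^{n_j}$, extended by zeros on the other stages.

The vectors of the second kind generate each $\mathbb Z^{n_j}$, so $(0,F)$ is an input.

The trees $f_0,g_\iota,r_\iota$, their negatives, and the paths of the second kind for $j=1$ have pairwise different non-zero root labels. Within each of them, siblings have different labels. Hence they reappear unchanged in $G_0$. The only other element of $G_0$ is a tree $Z$ with root label zero. Every non-zero label of $Z$ has entries of both signs.

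Consequently $Z$ cannot reduce a tree with non-negative labels. Neither can a tree whose root has a negative entry. Among the elements of $G_0$, this leaves only $f_0$ and the $r_\iota$.

Suppose that $G=G_0\cup\{f_1,\dots,f_t\}$ and that $f_t$ was added last, or that $t=0$. Let the next step have number $\iota$. Then $f_t\oplus g_\iota$ lies in $C$, and we choose it. Lemma 2.3.3 excludes $f_0,\dots,f_t$ as reducers. The guard excludes all $r_{\iota'}$ with $\iota'\ne\iota$. By Lemma 2.3.2 there is thus exactly one reduction, and it yields $f_{t+1}$.

The tree $f_{t+1}$ has guard zero, so no $r_{\iota'}$ reduces it. Since $f_{t+1}\preceq f_t\oplus g_\iota$, Lemma 2.3.3 shows that none of $f_0,\dots,f_t$ does. It is non-zero and is therefore added to $G$.

The run has length at least $(\ell+1)B\ge x+\ell\ge H_\alpha(x)$. □

## Chapter 3. Upper Bounds

We first bound all runs, and then the runs that use a queue. Throughout, $M\ge1$ bounds the absolute values of the entries of $F$.

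### 3.1 Arbitrary Selection

For $a\ge k+2$, let $R_k(a,c)$ be the least $b$ with the following property. For every colouring of the $(k+1)$-element subsets of $\{a,\dots,b\}$ with $c$ colours, there is a non-empty set $I$ with $|I|\ge\min I$ whose $(k+1)$-element subsets all have the same colour. These numbers exist by the theorem of Paris and Harrington [19].

**Theorem 3.1.1** *Every $k$-stage input satisfies*
$$L(A,F)\le\log_2R_k(8M+8k,\ 4d+4k).$$

Consider a run that adds the trees $X_1,\dots,X_T$, where $T\geq1$. A sum at most doubles the largest absolute entry, and reductions do not increase it. So the entries of $X_t$ are bounded by $N_t:=2^tM$.

**Lemma 3.1.2** *The $(k+1)$-element subsets of $\{1,\dots,T\}$ can be coloured with $4d+2k$ colours so that every non-empty homogeneous set $I$ has $|I|\le N_{\min I}+2k$.*

**Proof.** Let $S_1=\mathbb Z_+^{2d+k}$, ordered componentwise. Let $S_{j+1}$ consist of the finite non-empty subsets of $S_j$, where $P\le Q$ means that each element of $Q$ lies above some element of $P$.

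Extend each label $u$ to $(u^+,u^-,\zeta)$, where $\zeta=1$ if $u=0$ and $\zeta=0$ otherwise. In $X_t$, replace each leaf by the concatenation of the extended labels on its path, and forget all other labels. This gives an element $P(t)\in S_k$.

If $P(s)\le P(t)$, there is a matching from $X_t$ to $X_s$ that sends non-zero labels to non-zero labels. Then $X_s$ reduces $X_t$. Hence $P(s)\not\le P(t)$ for $s<t$.

Put $K=N_T+k$. For $0\le j\le k-1$ and $t_0<\dots<t_j$ we construct $P(t_0,\dots,t_j)\in S_{k-j}$ such that

(a) its entries lie in $[0,N_{t_0}]\cup[K-j,K-1]$, and

(b) $P(t_0,\dots,t_j)\not\le P(t_1,\dots,t_{j+1})$ whenever $t_{j+1}>t_j$.

The case $j=0$ has been done. For $j\geq1$, property (b) for $j-1$ gives an element $q\in P(t_1,\dots,t_j)$ that lies above no element of $P(t_0,\dots,t_{j-1})$. Obtain $P(t_0,\dots,t_j)$ from $q$ by raising every entry in $(N_{t_0},N_{t_1}]$ to $K-j$. Then (a) holds, and $q\le P(t_0,\dots,t_j)$.

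Each entry of $P(t_0,\dots,t_{j-1})$ is at most $N_{t_0}$ or greater than $K-j$. It therefore compares in the same way with the old and the raised values. So $P(t_0,\dots,t_j)$ also lies above no element of $P(t_0,\dots,t_{j-1})$. Applied to $t_1,\dots,t_{j+1}$, this statement gives $q\not\le P(t_1,\dots,t_{j+1})$, and (b) follows.

For $j=k-1$ we have reached vectors. Colour $t_0<\dots<t_k$ by a coordinate $i$ with
$$P(t_0,\dots,t_{k-1})^{(i)}>P(t_1,\dots,t_k)^{(i)},$$
and by whether the left side is at most $N_{t_0}$.

Along the consecutive $k$-tuples of a homogeneous set $I$, coordinate $i$ decreases strictly $|I|-k$ times. If the left sides are small, then $|I|-k\le N_{\min I}$. Otherwise they are distinct numbers in $[K-k+1,K-1]$, and $|I|-k<k$. □

**Proof of Theorem 3.1.1.** Put $a=8M+8k$. For $a\le y<2^Ta$, define $\tau(y)\in\{1,\dots,T\}$ by $2^{\tau(y)-1}a\le y<2^{\tau(y)}a$. Then $N_{\tau(y)}\le y/4$ and $2k\le y/4$.

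Colour $y_0<\dots<y_k$ as follows. If the values $\tau(y_i)$ are distinct, use their colour from Lemma 3.1.2. Otherwise use the least $p$ with $\tau(y_p)=\tau(y_{p+1})$, together with the parity of $y_0$. This takes $4d+4k$ colours.

Suppose that $I$ is homogeneous with $|I|\ge h:=\min I$. If its colour is of the first kind, then $|I|\le N_{\tau(h)}+2k\le h/2$, a contradiction.

If its colour is of the second kind, comparing the first $k+1$ elements of $I$ with the $k+1$ elements that start at the second one shows that $p=0$. The first $|I|-k$ elements of $I$ then have the same parity and the same value of $\tau$. They lie in an interval of at most $h$ integers. So $|I|\le h/2+1+k<h$, again a contradiction.

Thus $R_k(a,4d+4k)\ge2^Ta$. □

### 3.2 Selection by a Queue

We say that an execution *works in rounds* if each round treats the sums that are in $C$ at its beginning, before any later ones. This is what a queue does. Let $\exp_0(y)=y$ and $\exp_{j+1}(y)=2^{\exp_j(y)}$.

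**Theorem 3.2.1** *There is an absolute constant $c$ with the following property. On a $k$-stage input of binary size $y$, every execution that works in rounds adds at most $\exp_{k+c}(y)$ trees.*

Let $\mathcal S$ be a scenario tree with $k$ levels and $|\mathcal S|$ nodes. The kernel $\Lambda_{\mathcal S}$ of its multi-stage matrix consists of the labellings of $\mathcal S$ whose paths all lie in $\Lambda$. We use two known bounds.

- By Klein and Reuter [14], the Graver basis elements of $\Lambda_{\mathcal S}$ have entries of absolute value at most $\Gamma=2^{(d\Delta)^{O(d^{3k+1})}}$, independently of $\mathcal S$. Here $\Delta\ge2$ bounds the absolute values of the entries of $A$.
- By the polynomial size bounds for the Hermite normal form and its unimodular multiplier [22, Chapter 5], there is $\lambda\le2^{y^{O(1)}}$ such that each $v\in\Lambda_j$ is a sum of at most $\lambda\|v\|_\infty$ elements of $F\cap\Lambda_j$.

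A labelling of $\mathcal S$ is *drawn from* a tree $X$ if some map from the nodes of $\mathcal S$ to those of $X$ preserves the root, the child relation, and the labels. Let $G_r$ be the set $G$ after $r$ rounds. The next proof counts the steps in the exchange argument of [10, Lemma 1.2.1].

**Lemma 3.2.2** *Let $z\in\Lambda_{\mathcal S}$ with $\|z\|_\infty\le\Gamma$, and let $r\ge d\,|\mathcal S|\,\Gamma(1+\lambda M)^k$. Then $z$ is a sum of labellings $z_i\sqsubseteq z$, each drawn from a tree in $G_r$.*

**Proof.** We first write $z$ as a sum of labellings drawn from $G_0$. Suppose that the part not yet represented vanishes before stage $j$ and has entries bounded by $\Gamma_j=\Gamma(1+\lambda M)^{j-1}$.

For each node $\nu$ of stage $j$, choose a path through $\nu$. Write its vector as a sum of at most $\lambda\Gamma_j$ elements $v\in F\cap\Lambda_j$. For each such $v$, label $\nu$ and its descendants by the blocks of $v$, and label all other nodes by zero. This labelling is drawn from a tree in $G_0$.

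After we subtract all these labellings, the remainder vanishes up to stage $j$ and has entries bounded by $\Gamma_{j+1}$. Altogether we get $z=\sum z_i$ with
$$\sum\|z_i\|_1\le d\,|\mathcal S|\sum_{j=1}^k\lambda M\Gamma_j\le r.$$

Now suppose that the summands are drawn from $G_q$, and that two of them have opposite signs in some coordinate. Let them be drawn from $X$ and $X'$. Their sum is drawn from $X\oplus X'$, which is treated by the end of round $q+1$.

Each reduction of $X\oplus X'$ splits off from this sum a labelling that is $\sqsubseteq$ it and is drawn from the reducer. The final remainder is zero or is drawn from the tree that is added. So we can replace the two summands by labellings drawn from $G_{q+1}$, and the total 1-norm drops by at least 2.

After at most $r$ such replacements, no opposite signs remain. Then $z_i\sqsubseteq z$ for all $i$. □

**Proof of Theorem 3.2.1.** Consider the trees whose entries are bounded by $\Gamma$. At most $(2\Gamma+1)^d$ of them have stage $k$. If $q$ of them have stage $j+1$, at most $(2\Gamma+1)^d2^q$ have stage $j$. Hence each has at most $U$ nodes, for some $U\le\exp_{k+O(1)}(y)$. Put $r=\lceil dU\Gamma(1+\lambda M)^k\rceil$.

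We claim that $G_r$ contains a reducer for every non-zero tree $X$ whose paths lie in $\Lambda$. View $X$ as a labelling of its own shape, and choose a Graver basis element $h\sqsubseteq X$. Identifying equal sibling subtrees of $h$ gives a non-zero tree $Y$ with at most $U$ nodes, and a surjection from the nodes of $X$ onto those of $Y$.

By Lemma 3.2.2, applied to $Y$, some non-zero labelling $\sqsubseteq Y$ is drawn from a tree $Y'\in G_r$. Composing the two maps gives a matching from $X$ to $Y'$. By surjectivity it meets a non-zero label. This proves the claim.

All trees in an execution have their paths in $\Lambda$, so nothing is added after round $r$. Since $|G_{q+1}|\le|G_q|+|G_q|^2$, we get $|G_r|\le(|G_0|+1)^{2^r}$. The theorem follows. □

## Chapter 4. Provability of Termination

We now compare the two bounds with the strength of induction. Let $I\Sigma_k$ be the fragment of Peano arithmetic with induction for $\Sigma_k$-formulas only. We need two classical results.

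(F1) Every provably total recursive function of $I\Sigma_k$, $k\geq1$, is eventually smaller than $H_{\omega_{k+1}}$. Every provably total recursive function of Peano arithmetic is eventually smaller than $k\mapsto H_{\omega_k}(k)$. See [4].

(F2) For each $k\ge1$, the theory $I\Sigma_{k+1}$ proves that $R_k(a,c)$ exists for all $a\ge k+2$ and $c\geq1$. See [18] and [9, Chapter II].

Let $\mathrm{Term}_k$ be the sentence

> *For every $k$-stage input there is a number $T$ such that no run of Algorithm 0.0.1 has length $T$.*

The runs up to a given length can be listed primitive recursively, so this is a $\Pi_2$-sentence. By König's lemma it holds exactly if all executions terminate.

**Theorem 4.0.1** *For every $k\ge1$, the sentence $\mathrm{Term}_k$ is provable in $I\Sigma_{k+1}$ but not in $I\Sigma_k$. The sentence $\forall k\,\mathrm{Term}_k$ is true but not provable in Peano arithmetic. It remains unprovable when restricted to inputs with at most ten variables per stage.*

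**Proof.** Truth follows from Theorem 3.1.1. Its proof builds the colouring primitive recursively from the run and uses induction only for primitive recursive statements. So it can be carried out in $I\Sigma_1$, given the existence of $R_k(a,c)$. With (F2), we see that $I\Sigma_{k+1}$ proves $\mathrm{Term}_k$.

Suppose that $I\Sigma_k$ proves $\mathrm{Term}_k$. Then $L$, extended by zero to strings that are not $k$-stage inputs, is provably total in $I\Sigma_k$. So is its composition with the primitive recursive family of inputs from the first part of Corollary 2.1.2. This composition is at least $H_{\omega_{k+1}}(n)$ for every $n\geq1$, contrary to (F1).

The same argument with the second part of Corollary 2.1.2 proves the claims about Peano arithmetic. □

## Chapter 5. Some Open Problems

Our results leave three questions about particular inputs and selection rules.

**Problem 5.0.1** *For $k\ge2$, are there runs of comparable length when $F$ consists of a lattice basis and its negative?*

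Each long run in Chapter 2 always selects a sum that involves the tree added last. It can therefore be realized with a stack, provided that the new sums may be pushed in a suitable order at each step.

**Problem 5.0.2** *How long can a run be if $C$ is a stack and the order of pushing is fixed in advance?*

**Problem 5.0.3** *Is there a bound in Theorem 3.2.1 whose height does not depend on $k$?*

## Conclusions

The building blocks of a multi-stage program obey an elementary size bound, but the procedure that computes them can run far longer. With an arbitrary order of sums, each additional stage costs exactly one level of induction in a termination proof, and Peano arithmetic does not suffice for all stages together. Treating the sums in the order of their creation gives a primitive recursive bound, uniformly in the number of stages.
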